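# The Star Degree Centrality Problem on Random Graphs: A Sharp Threshold for Branch-and-Benders-Cut

Claude

*Autonomous unpublished manuscript*

The *star degree centrality* (SDC) problem asks for an induced star with as many neighbors as possible. It is $\mathcal{NP}$-hard, and it is solved in practice by integer programming and Benders decomposition. We show that on the Erdős–Rényi graph $G(n,p)$ this approach has a sharp threshold at $n^5p^9=\pi$, that is, at average degree $\pi^{1/9}n^{4/9}$. For fixed $\varepsilon>0$, the following holds with high probability. If $n^5p^9\le\pi-\varepsilon$, branch-and-bound with an explicit branching rule and no cuts finds the centrality of every node in polynomial time. If $n^5p^9\ge\pi+\varepsilon$ and $p\le1/2$, the smallest search tree has size $\exp(\Theta(p^{-1}\ln^2(1+np^2)))$, which is already $\exp(\Theta(n^{1/3}))$ just above the threshold. The lower bound allows all classical Benders cuts, together with arbitrary valid inequalities and arbitrary disjunctions in the center and leaf variables. Hence no strengthening of the constraints that describe the star can move the threshold. Further cuts that involve the neighborhood variables are not covered.

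*Key words:* Star degree centrality; Benders decomposition; Branch-and-bound; Random graphs; Sharp threshold

## 1 Introduction

Group centrality measures the importance of a set of nodes in a network [Everett and Borgatti 1999]. When the set must have a prescribed shape, finding the most central one is usually a hard optimization problem (see the survey by Camur and Vogiatzis [2024]). Vogiatzis and Camur [2019] introduced *star degree centrality* (SDC), in which the set is an induced star and its value is the number of its neighbors. They proved the problem $\mathcal{NP}$-hard, gave an integer programming (IP) formulation, and used the measure to detect essential proteins.

Camur et al. [2022] asked how large a network can be handled exactly. They proposed a smaller formulation and a branch-and-Benders-cut method, in which a master problem selects the star and a subproblem counts its neighbors. Of their three random network models, Erdős–Rényi graphs were the hardest for the decomposition. Instances of average degree 20 took at most about two minutes, while no instance of average degree 40 was solved in an hour. They attributed the difficulty to density and to a shortage of clique cuts, and proposed clique inequalities and other valid inequalities as future work.

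In this work, we determine where this approach stops having small search trees on $G(n,p)$. Below $n^5p^9=\pi$, branch-and-bound on the original formulation, with a suitable branching rule, runs in polynomial time with high probability. Above it, and for all $p\le1/2$, we find the logarithm of the smallest tree size up to a constant factor, and this size is superpolynomial. The lower bound holds for every branching rule, even if the master problem is given the exact convex hull of the remaining stars in every branch. Its restriction is that added cuts and general disjunctions involve only the center and leaf variables. In particular, clique inequalities on the leaves cannot move the threshold.

The average-case study of branching methods goes back at least to Chvátal [1977], who proved exponential lower bounds for the independent set problem. Banderier et al. [2014] and Bourgeois et al. [2015] analyze exhaustive search and combinatorial bounding for that problem on $G(n,p)$. With linear programming (LP) bounds, Dey et al. [2020] prove polynomial tree size for random binary programs with a fixed number of constraints. Dadush and Tiwari [2020] and Dey et al. [2021] prove exponential lower bounds for general disjunctions on constructed instances. Sharp transitions in proof size are known for resolution [Achlioptas et al. 2004, Molloy and Salavatipour 2007]. For LP methods on random vertex cover instances, transitions have been located by experiment and by statistical mechanics [Dewenter and Hartmann 2012, Takabe and Hukushima 2016]. We know of no earlier average-case bound on the complexity of the SDC problem.

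Our proofs build on several earlier ideas. The variable fixing rule is an elementary persistency test of the kind studied by Hammer et al. [1984]. Its analysis uses random thresholds as in Kempe et al. [2003], and an expansion along self-avoiding walks in the spirit of Weitz [2006] and Gamarnik et al. [2014]. The last work is the closest in method. It gives sufficient conditions under which random rewards on a bounded-degree graph admit an approximation scheme. Here the degrees grow polynomially, the solution must be exact, and the condition must match a lower bound. The lower bounds follow the usual plan of limiting the number of integer points in one terminal branch, as in Dey et al. [2021].

The paper proceeds as follows. Section 2 defines the problem, and Section 3 gives the formulations and the search trees. Section 4 states the results. Sections 5 and 6 treat the two sides of the threshold, and Section 7 concludes. Routine estimates are in the online supplement.

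## 2 Problem Definition

Let $G=(V,E)$ be a graph with $n$ nodes. We write $N(i)$ for the neighbors of a node $i$, and $N(S)$ for the nodes outside $S$ that have a neighbor in $S$. The incidence vector of $S$ is $\mathbf 1_S$, and $l(S)=\sum_{j\in S}l_j$ for a vector $l$.

**Definition 1.** The *star degree centrality* $\vartheta_v$ of a node $v$ is the maximum of $|N(\{v\}\cup I)|$ over the independent sets $I\subseteq N(v)$. The SDC problem asks for $\vartheta^*=\max_v\vartheta_v$.

For a fixed center $v$, we use the notation
$$A=N(v),\qquad H=G[A],\qquad B=V\setminus(A\cup\{v\}),\qquad T_u=N(u)\cap A\quad(u\in B).$$
A node $u\in B$ is *private to $j$* if $T_u=\{j\}$, and it is *shared* if $|T_u|\ge2$. Let $w_j$ be the number of nodes private to $j$. An *isolated edge* is a component of $H$ with two nodes. For $l\in[0,1]^A$, put
$$F(l)=|A|-l(A)+\sum_{u\in B}\min\{1,l(T_u)\}=|A|+\sum_{j\in A}(w_j-1)l_j+F_2(l),\tag{1}$$
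where $F_2$ collects the terms of the shared nodes. The star with leaf set $I$ has $F(\mathbf 1_I)$ neighbors. If all $w_j\ge1$, then $F$ is nondecreasing, so some maximal independent set of $H$ is optimal.

**Example 1.** Let $H$ consist of the isolated edges $ab$ and $a'b'$. Give each of the four nodes one private neighbor, and give each pair in $\{a,b\}\times\{a',b'\}$ one shared neighbor. Every star centered at $v$ misses a shared node, and $\vartheta_v=7$. However, $F=8$ at $l\equiv1/2$. This point is the midpoint of two stars, so no valid inequality in $l$ removes it.

From now on $G\sim G(n,p)$ with $p=p(n)$, and
$$d=np,\qquad c=np^2,\qquad m=\frac{n^2p^3}{2},\qquad \rho=\frac{4mc}{\sqrt{4\pi d}}=c^2\sqrt{\frac d\pi}=\sqrt{\frac{n^5p^9}{\pi}}.\tag{2}$$
Asymptotically, $d$ is the expected degree, $c$ is the expected number of common neighbors of two nodes, and $m$ is the expected number of edges of $H$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. We always take $n$ sufficiently large. Implied constants may depend on the fixed number $\varepsilon>0$.

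## 3 Mathematical Formulations

Let $x_i$, $l_i$ and $z_i$ indicate that node $i$ is the center, a leaf, or a neighbor of the star. The model of Vogiatzis and Camur [2019], as corrected by Camur et al. [2022], takes the following form after the substitution $y_i=x_i+l_i$.

[VCIP]:
$$
\begin{aligned}
\max\ &\sum_{i\in V}z_i &&&&\text{(3a)}\\
\text{s.t. }&z_i\le1-x_i-l_i,\qquad z_i\le\sum_{j\in N(i)}(x_j+l_j),&&\forall i\in V&&\text{(3b)}\\
&l_i\le\sum_{j\in N(i)}x_j,&&\forall i\in V&&\text{(3c)}\\
&l_i+l_j\le1,&&\forall ij\in E&&\text{(3d)}\\
&\sum_{i\in V}x_i=1,\qquad x,l,z\in\{0,1\}^V.&&&&\text{(3e)}
\end{aligned}
$$

The formulation [NIP] of Camur et al. [2022] replaces (3d) by $\sum_{j\in N(i)}l_j\le|N(i)|(1-l_i)$ for all $i\in V$. Their decomposition keeps $(x,l)$ in the master problem. Its Benders cuts are nonnegative combinations of (3b), so its bounds are never stronger than those obtained with all of (3b) present.

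If $x_v=1$, both LP relaxations force $l=0$ outside $A$. The best choice of $z$ is then
$$z_v=0,\qquad z_j=1-l_j\quad(j\in A),\qquad z_u=\min\{1,l(T_u)\}\quad(u\in B),\tag{4}$$
and the objective value is $F(l)$.

**Definition 2.** A *master tree* is a finite rooted tree of convex sets in the space of $(x,l,z)$. Its root is the LP relaxation of [VCIP] or [NIP]. The children of a nonterminal set $Q$ are formed in one of two ways:

1. They are $Q\cap\{z_i=0\}$ and $Q\cap\{z_i=1\}$ for some $i$.
2. They are $Q\cap\{(x,l)\in K_1\},\dots,Q\cap\{(x,l)\in K_t\}$, where $t\ge1$, the sets $K_1,\dots,K_t$ are convex, and every integer point of $Q$ lies in a child.

The tree *solves* the problem if $\sum_iz_i<\vartheta^*+1$ on every terminal set. Its *size* is the number of terminal sets. It is *plain* if every step branches on a single variable $x_i$ or $l_i$.

A plain tree is an ordinary branch-and-bound tree. A master tree may also use general disjunctions in $(x,l)$ and, by taking $t=1$, any number of locally valid cuts in $(x,l)$ at no cost.

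**Definition 3.** Fix a center $v$. A family of independent sets of $H$ is *prunable* if $F<\vartheta_v+1$ on the convex hull of its incidence vectors. Let $\tau_v$ be the least number of prunable families that together contain all independent sets of $H$.

**Lemma 1.** *If $\vartheta_v=\vartheta^*$, every master tree that solves the problem has size at least $\tau_v$.*

*Proof.* Extend each star centered at $v$ to an integer point by (4). Each such point lies in a terminal set. Fix a terminal set $Q$, let $l$ be a convex combination of the leaf vectors of its stars, and extend $l$ by (4).

The resulting point lies in the root. By convexity, it satisfies every restriction on $(x,l)$ along the path to $Q$. It also satisfies every fixing of $z_i$ with $i\notin B$, because these coordinates are affine in $l$. If $z_u$ with $u\in B$ is fixed to 1, then all these stars have $l(T_u)\ge1$. If it is fixed to 0, they all have $l(T_u)=0$. Both properties pass to convex combinations. Hence the point lies in $Q$ and $F(l)<\vartheta_v+1$. The stars in $Q$ therefore form a prunable family. □

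## 4 Complexity Discussion

Our two main results are the following.

**Theorem 1.** *Fix $\varepsilon>0$ and let $n^5p^9\le\pi-\varepsilon$. There is a deterministic algorithm that computes $\vartheta_v$ for every node $v$, constructs a plain tree for [VCIP] that solves the problem, and whp runs in time $n^{O(1)}$. The exponent depends only on $\varepsilon$.*

**Theorem 2.** *Fix $\varepsilon>0$, and let $n^5p^9\ge\pi+\varepsilon$ and $p\le1/2$. Put*
$$\Psi=\frac{\ln^2(1+np^2)}{p}.$$
*Whp, every master tree that solves the problem has size $e^{\Omega(\Psi)}$, and some plain tree for [VCIP] of size $e^{O(\Psi)}$ solves it.*

The smallest tree size thus jumps from polynomial to $\exp(\Theta(n^{1/3}))$ at the threshold. It peaks at $\exp(\Theta(\sqrt n))$ when $d=\Theta(\sqrt n)$, and falls to $n^{\Theta(\ln n)}$ for constant $p$.

The constant has a simple interpretation. Near the threshold, almost all edges of $H$ are isolated, and a good star takes one end of each. The choice on an edge $ab$ is governed by $w_a-w_b$, which takes any given value near zero with probability about $1/\sqrt{4\pi d}$. The edge also shares about $4mc$ neighbors with the other edges, and each of these can shift the balance by one. So $\rho$ is, roughly, the expected number of choices that one choice can overturn.

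The edge constraints (3d) are needed in Theorem 1.

**Proposition 1.** *If $m\ge\ln^2n$ and $c\to0$, then whp every plain tree for [NIP] that solves the problem has size at least $2^{(1/2-o(1))m}$.*

*Proof.* See Appendix D. □

For $d=n^\beta$ with fixed $1/3<\beta\le4/9$, adding the inequalities for cliques of size two to [NIP] therefore reduces the tree size from $\exp(n^{\Omega(1)})$ to polynomial. By Theorem 2, larger cliques cannot push the threshold further.

For $500\le n\le1000$, the critical average degree runs from 18.0 to 24.5. This is consistent with Table 4 of Camur et al. [2022], although our theorems are asymptotic and $c$ is not small at those sizes.

**Remark 1.** Theorem 2 concerns the trees of Definition 2. It does not cover general cuts that involve $z$, or dominance rules that discard feasible stars. It is not a lower bound for all algorithms.

## 5 Solution Methodology Below the Threshold

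We use a variable fixing procedure to select, for each center, $O(\ln n)$ variables on which to branch.

### 5.1 Variable Fixing

Fix $v$. A *block* is a component of $H$ that is a tree with at least two nodes. A component that is not a tree is *cyclic*. The procedure keeps a set $I$ of chosen leaves and a set $W$ of undecided blocks, whose nodes form the set $V(W)$.

For $j\in V(W)$, consider the neighbors $u\in B$ of $j$ with $T_u\cap I=\emptyset$. Let $k_j$ count those that have another neighbor in $V(W)$, and let $g_j+1$ count the rest. Put $k_C=\sum_{j\in C}k_j$.

**Definition 4.** A nonempty independent set $S\subseteq C$ *decides* the block $C$ if $\gamma(S)\ge\gamma(S')$ for every nonempty independent set $S'\subseteq C$ and every $\gamma\in\prod_{j\in C}[g_j,g_j+k_j]$.

It suffices to check the corners of this box, so a test takes $2^{O(|C|)}$ operations once the box is known.

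**Algorithm 1:** Variable fixing at a center $v$

```
Input: an independent set I0 within the cyclic components of H
I ← I0 ∪ {isolated nodes of H};   W ← {all blocks}
repeat
    for each C in W, in a fixed order, do
        compute g_j and k_j for all j in C
        if some set decides C
            let S be the first such set in a fixed order
            I ← I ∪ S;   W ← W \ {C}
until a full pass changes nothing
return I, W
```

While $j$ remains in $V(W)$, the interval $[g_j,g_j+k_j]$ can only shrink. Its upper end cannot increase, because $I$ grows. Its lower end cannot decrease, because a node counted in $g_j+1$ has no neighbor in another undecided block.

**Lemma 2.** *Suppose that $w_j\ge1$ for all $j\in A$, and let $I,W$ be the output of Algorithm 1. Let $l\in[0,1]^A$ satisfy (3d) and agree with $\mathbf 1_{I_0}$ on the cyclic components. Replacing $l$ by $\mathbf 1_I$ outside $V(W)$ preserves (3d) and does not decrease $F$.*

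*Proof.* We change whole components, so (3d) is preserved. First raise the isolated nodes to 1, which does not decrease $F$. Then treat the blocks in the order in which they were decided.

When $S$ decides $C$, the current vector equals $\mathbf 1_I$ outside $V(W)$ for the current $I$ and $W$. By (1), the slope of $F$ in a coordinate $j\in C$ lies in $[g_j,g_j+k_j]$, whatever the values on $V(W)$ are. Changing the coordinates of $C$ to $\mathbf 1_S$ one at a time therefore changes $F$ by $\gamma(S)-\sum_{j\in C}\gamma_jl_j$ for some $\gamma$ in the box.

Since $C$ is bipartite, the restriction of $l$ to $C$ is a convex combination of independent sets. The set $S$ has at least the weight of each of them. This includes the empty set, because $\gamma_j\ge w_j-1\ge0$. Hence the change is nonnegative. □

### 5.2 The Number of Undecided Blocks

**Lemma 3.** *Let $d\ge10\ln n$ and $\rho\le1$. Whp, all degrees are at most $2d$ and the following hold for every center.*

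*(a) $w_j\ge1$ for all $j\in A$.*

*(b) Every component of $H$ has at most 14 nodes, and at most three components are cyclic.*

*(c) $H$ has at most $(1+o(1))m+O(\ln^2n)$ edges, and it has $O(mc+\ln n)$ components with three or more nodes.*

*Proof.* See Appendix A. □

**Proposition 2.** *Let $d\ge10\ln n$ and $n^5p^9\le\pi-\varepsilon$. Condition on $A$ and $H$ satisfying $|A|\le2d$ and Lemma 3(b),(c), and fix $I_0$. There is a constant $K=K(\varepsilon)$ for which the following event has probability at most $2n^{-2}$: at most $4d^2$ nodes are shared, and Algorithm 1 returns more than $K\ln n$ blocks.*

*Proof.* **Step 1: Independent weights.** Condition further on the set of shared nodes, assumed to have size at most $4d^2=o(n)$, and on their sets $T_u$. Each of the other $n'=(1-o(1))n$ nodes of $B$ is, independently, private to any given $j$ with probability $q=p/(1-p+|A|p)$. Otherwise it has no neighbor in $A$. Here $|A|q=o(1)$ and $\lambda:=n'q=(1+o(1))d$.

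Thus $(w_j)$ has the law of independent Poisson$(\lambda)$ variables conditioned on $\sum_jw_j+X=n'$, where $X$ is an independent Poisson variable of mean $n'(1-|A|q)$. By Stirling's formula, this conditioning multiplies each point probability by at most
$$\frac{\max_t\mathbb P(X=t)}{\mathbb P(\mathrm{Poisson}(n')=n')}=1+o(1).$$
At the cost of a factor 2, we may therefore take the $w_j$ to be independent Poisson$(\lambda)$ variables. The algorithm remains well defined, since $k_j$ and $g_j-w_j$ depend only on $I$, $W$ and the shared nodes.

**Step 2: One test.** Fix $I$, $W$ and $C\in W$. Let $Z$ be the set of vectors $(w_j)_{j\in C}$ for which no set decides $C$, and let $\mu_C$ be the product Poisson law. We claim that
$$\mu_C(Z)\le\phi_C\,(k_C-1)_+,\qquad \phi_C=\begin{cases}(1+o(1))/\sqrt{4\pi d},&|C|=2,\\ 2^{29}/\sqrt d,&|C|\ge3,\end{cases}\tag{5}$$
where $\phi_C$ does not depend on the shared nodes.

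If $C=\{a,b\}$, the test fails exactly when $-k_a<g_a-g_b<k_b$. This leaves $(k_C-1)_+$ values for $w_a-w_b$. By the Cauchy–Schwarz inequality, each has probability at most $\mathbb P(w_a=w_b)=(1+o(1))/\sqrt{4\pi\lambda}$.

Now let $|C|\ge3$. If $k_C=0$, a set of maximum $g$-weight decides $C$. If $k_C=1$, let $k_j=1$, and let $S_1$ and $S_0$ be nonempty independent sets of maximum $g$-weight that contain and avoid $j$, respectively. Either $g(S_1)\ge g(S_0)$ and $S_1$ decides $C$, or $g(S_0)\ge g(S_1)+1$ and $S_0$ does.

If $k_C\ge2$, failure implies $0\le g(S)-g(S')<k_C$ for some $S\ne S'$. There are at most $4^{14}$ such pairs. For each pair, condition on all weights except one in the symmetric difference. Poisson point probabilities are at most $1/\sqrt d$ here, so the pair contributes at most $k_C/\sqrt d\le2(k_C-1)/\sqrt d$. This proves (5).

Put $\sigma=\sum_C|C|^2\phi_C$, summed over all blocks. Since $c=O(n^{-1/9})$, Lemma 3(c) and (2) give
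$$\sigma c\le(1+o(1))\rho+O(c\ln^2n)\le\rho_0\tag{6}$$
for a constant $\rho_0=\rho_0(\varepsilon)<1$.

**Step 3: Removing adaptivity.** Because the boxes shrink, the failure sets in successive tests of a block are nested. Given the outcomes of all tests so far, the weight vectors of the undecided blocks are independent. That of $C$ has law $\mu_C$ conditioned on its latest failure set $Z$, which is initially the whole space. Its next test, with failure set $Z'\subseteq Z$, fails with probability $\mu_C(Z')/\mu_C(Z)$.

We can therefore generate the run as follows. Draw independent uniform variables $\xi_C\in(0,1)$, independent of the graph. Let a test with failure set $Z'$ fail exactly when $\xi_C\le\mu_C(Z')$. On success, draw the deciding set from its conditional law with fresh randomness. Given the history, $\xi_C$ is uniform on $(0,\mu_C(Z)]$ for each undecided block, so the transition probabilities are the correct ones.

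For a set $W$ of blocks, let $\kappa_C(W)$ count the edges $ju$ with $j\in C$ and $u\in B$ such that $u$ has a neighbor other than $j$ in $V(W)$. This count is nondecreasing in $W$, and $k_C\le\kappa_C(W)$. By (5), the output $W$ satisfies
$$\xi_C\le\phi_C\,(\kappa_C(W)-1)_+\tag{7}$$
for every $C\in W$.

For a set $R$ of blocks, let $W(R)$ be the largest set $W\supseteq R$ that satisfies (7) for all $C\in W\setminus R$. It exists because such sets are closed under unions, and it does not depend on $(\xi_C)_{C\in R}$. The output is contained in $W(\emptyset)$. The sets $W(R)$ are defined however many nodes are shared, so it suffices to prove
$$\mathbb P\big(|W(\emptyset)|>K\ln n\ \big|\ A,H\big)\le n^{-2}.$$

**Step 4: Witnesses.** Let $\Gamma$ be the bipartite multigraph between the blocks and $B$, with one edge for each edge of $G$ from a node of a block to $B$. Fix blocks $D_1,\dots,D_r$, not necessarily distinct.

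A *witness* is a sequence of $r$ trails in $\Gamma$ that together use no edge twice. The $i$th trail is empty if an earlier trail visited $D_i$. Otherwise it starts at $D_i$, and it ends at the first moment when it arrives at a block or a node of $B$ already visited by it or by an earlier trail. The *weight* of a witness is the product of $\phi_C$ over its distinct visited blocks. We claim that
$$\mathbb P\big(D_1,\dots,D_r\in W(\emptyset)\ \big|\ \Gamma\big)\le\text{the total weight of the witnesses}.\tag{8}$$

Fix $\Gamma$, and let $\mathcal D(R)$ be the event that all $D_i$ lie in $W(R)$. Let $C\notin R$ and $R'=R\cup\{C\}$. We always have $W(R)\subseteq W(R')$. If $C\in W(R)$, then $C$ also satisfies (7) for $W(R')$, and hence $W(R')=W(R)$. Since $W(R')$ is independent of $\xi_C$,
$$\mathbb P\big(C\in W(R),\ \mathcal D(R)\big)\le\phi_C\,\mathbb E\Big[\big(\kappa_C(W(R'))-1\big)_+\mathbf 1_{\mathcal D(R')}\Big].\tag{9}$$

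We build witnesses one block at a time. A partial witness has a set $R$ of processed blocks, and possibly one newly reached *pending* block $C$. Its *value* is $\prod_{C'\in R}\phi_{C'}$ times a probability. This probability is the left side of (9) if a block is pending, and $\mathbb P(\mathcal D(R))$ otherwise. We show that the value of an incomplete witness is at most the sum of the values of its extensions.

If no block is pending, start the next trail. Either $D_i\in R$ and the trail is empty, or $D_i$ becomes pending. The value is unchanged in both cases.

If $C$ is pending, apply (9) and mark $C$ as processed. Suppose the trail entered $C$ by an edge $uj$. Then it reached $u$ from a block in $R$, so $\kappa_C(W(R'))$ counts this edge. Thus, whether or not $C$ starts its trail, $(\kappa_C(W(R'))-1)_+$ is at most the number of counted edges $j'u'$ at $C$ that are still unused. Extend the trail along such an edge. If $u'$ was visited before, the trail ends. Otherwise, since the edge is counted, $u'$ has another edge to some block $C'\in W(R')$. This edge is unused, and we sum over its choices. The trail ends if $C'\in R'$, and otherwise $C'$ becomes pending. The values of these extensions add up to at least the value of the partial witness.

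The process terminates because $R$ grows. The initial value is the left side of (8), and the value of a complete witness is at most its weight. This proves (8).

**Step 5: Counting.** We sum (8) over all $D_1,\dots,D_r$ and average over the edges between $A$ and $B$. These edges are independent of $A$ and $H$, so a potential witness with $e$ edges is present with probability $p^e$.

Consider witnesses that visit $k$ blocks and have $t$ nonempty trails. There are $\binom rt$ choices of which trails are nonempty, and at most $\binom kt$ choices for their numbers of new blocks. The empty trails have at most $k^{r-t}$ choices of starting blocks. Within a nonempty trail, the contributions are bounded as follows.

- A new block, with its weight and its entry and exit nodes, contributes at most $\sigma$.
- The node of $B$ between two consecutive new blocks, with its two edges, contributes at most $np^2=c$.
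- The trail ends by one edge to an old node of $B$, or by two edges through a new node of $B$ to an old block. At most $k$ nodes of $B$ are visited, so the ending contributes at most $kp+14kc\le15kc$.

A trail with $h$ new blocks thus contributes at most $15k(\sigma c)^h$. By (6) and Vandermonde's identity,
$$\mathbb E|W(\emptyset)|^r\le\sum_{k\ge1}\rho_0^k(15k)^r\sum_t\binom rt\binom kt=\sum_{k\ge1}\rho_0^k(15k)^r\binom{k+r}r.$$
Choose a constant $\delta\in(0,1)$ with $\rho_0e^\delta<1-\delta$. We have $\binom{k+r}r\le\delta^{-r}(1-\delta)^{-k}$ and $k^r\le r!\,\delta^{-r}e^{\delta k}$. Hence the sum is at most $(K_0r)^r$ for a constant $K_0=K_0(\varepsilon)$. With $r=\lceil2\log_2n\rceil$, Markov's inequality gives
$$\mathbb P(|W(\emptyset)|\ge2K_0r)\le2^{-r}\le n^{-2}.\qquad\square$$

### 5.3 Proof of Theorem 1

Branch on the variables $x_i$ in turn. This gives one branch for each center and one infeasible branch. At a center where some $w_j=0$, branch on all $l_j$ with $j\in A$. At any other center, first branch on the nodes of the cyclic components. For each feasible outcome $I_0$, run Algorithm 1 and then branch on the nodes of $V(W)$.

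By Lemma 2, the LP optimum on each nonempty terminal set is attained by an explicit star. The plain tree therefore solves the problem, and the best of these stars with center $v$ has value $\vartheta_v$. Note that Algorithm 1 only selects the branching variables and adds no constraints to the LP.

If $d<10\ln n$, then whp all degrees are $O(\ln n)$, and the running time is polynomial. Otherwise, apply Lemma 3. Whp, every center has at most $4d^2$ shared nodes and at most $2^{42}$ choices of $I_0$. By Proposition 2 and a union bound, whp every run leaves at most $K\ln n$ blocks, each with at most 14 nodes. The tree size and the running time are $n^{O(1)}$. □

## 6 Tree Sizes Above the Threshold

Let $c_0$ be a sufficiently large absolute constant, determined in Section 6.2. We bound $\tau_v$ separately for $c\le c_0$ and $c>c_0$. The bounds hold with probability $1-o(1/n)$ for a fixed center, and hence whp for all centers.

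### 6.1 Sparse Neighborhoods

We show that the effect in Example 1 outweighs the private neighbors on a constant fraction of the isolated edges.

**Lemma 4.** *Let $m\ge\ln^2n$ and $c\le c_0$. For a fixed center, the following holds with probability $1-o(1/n)$.*

*(a) $|A|=(1+o(1))d$. The graph $H$ has $(1+o(1))m$ edges, of which $m'=(1+o(1))e^{-2c}m$ are isolated. Every $j\in A$ has $|N(j)|=(1+o(1))d$ and $w_j=(1+o(1))e^{-c}d$.*

*If also $\rho\ge1$ and $\eta>0$ is fixed, then so do the following.*

*(b) Every $j\in A$ has at most $6mc$ neighbors in $B$ that are adjacent to a nonisolated node of $H$ other than $j$.*

*(c) Let $\lambda=|B|p(1-p)^{|A|-1}$ and $\alpha=\int_0^\eta e^{-\pi t^2/4}\,dt$. The set $U$ of isolated edges $ab$ with $|w_a-w_b|\le\eta\sqrt{\pi\lambda}$ satisfies*
$$|U|=(\alpha+o(1))m',\qquad\sum_{ab\in U}|w_a-w_b|\le\Big(\frac{\eta^2}2+o(1)\Big)m'\sqrt{\pi\lambda}.$$

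*(d) Simultaneously for all $l,l'\in\{0,\frac12,1\}^A$ that equal 1 on the isolated nodes of $H$, the difference $F_2(l)-F_2(l')$ is within $o(m^2c)$ of its expectation given $A$ and $H$.*

*Proof.* See Appendix B. □

**Proposition 3.** *If $n^5p^9\ge\pi+\varepsilon$ and $c\le c_0$, then $\tau_v\ge e^{\Omega(m)}$ with probability $1-o(1/n)$.*

*Proof.* If $c\le1/\ln n$, then $e^{5c/2}=1+o(1)$. Otherwise $\rho=c^2\sqrt{d/\pi}\to\infty$. In both cases, $e^{5c/2}/\rho$ is bounded by a constant less than 1. Since $\alpha/\eta\to1$ as $\eta\to0$, we can fix $\eta=\eta(\varepsilon)$ such that
$$\alpha^2-\eta^2e^{5c/2}/\rho\quad\text{is at least a positive constant.}\tag{10}$$
Assume the conclusions of Lemma 4, and put $k=|U|=\Theta(m)$.

Let $I^*$ be an optimal independent set that is maximal. It contains all isolated nodes and one end of every isolated edge. Let $l^U$ equal $1/2$ on both ends of each edge of $U$, and equal $\mathbf 1_{I^*}$ elsewhere.

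We first compare $F(l^U)$ with $\vartheta_v$. Since Lemma 4(d) holds for all pairs of vectors, we may compute the expectation there as if $U$ and $I^*$ were fixed. The linear part of (1) then has the same expectation at both points, so the expected differences of $F$ and $F_2$ agree.

For $u\in B$, let $X$ and $X'$ count its neighbors among the $k$ ends in $I^*$ and the $k$ ends outside $I^*$. If $u$ has a neighbor in the rest of $I^*$, it contributes nothing to the difference. Otherwise, by symmetry, its expected contribution is that of
$$\min\Big\{1,\frac{X+X'}2\Big\}-\frac12\big(\mathbf 1_{X\ge1}+\mathbf 1_{X'\ge1}\big).$$
This equals $1/2$ when one of $X,X'$ is 0 and the other is at least 2, and it equals 0 otherwise. The expected difference is therefore
$$|B|(1-p)^{|I^*|}\,\mathbb P(X\ge2)\ \ge\ |B|(1-p)^{|A|}\binom k2p^2=(1+o(1))\tfrac12e^{-c}ck^2.$$

The actual loss in the linear part of (1) is at most $\frac12\sum_{ab\in U}|w_a-w_b|$. By (2) and Lemma 4(a),
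$$\sqrt{\pi\lambda}=(1+o(1))\,2cm'e^{3c/2}/\rho.\tag{11}$$
Combining Lemma 4(c),(d) with (10) and (11), we obtain
$$F(l^U)-\vartheta_v\ge\tfrac12e^{-c}c\,m'^2\big(\alpha^2-\eta^2e^{5c/2}/\rho-o(1)\big)=\Omega(m^2c).\tag{12}$$

Next, let $\mathcal Q$ consist of the $2^k$ independent sets that take one end of each edge of $U$ and agree with $I^*$ elsewhere. Within their convex hull, moving mass $t$ from one end of $ab\in U$ to the other changes $F$ by at most
$$(|w_a-w_b|+12mc)\,t=O(mc)\,t.\tag{13}$$
Indeed, a shared node adjacent to an isolated node of $H$ stays covered, and Lemma 4(b) counts the other shared nodes adjacent to $a$ or $b$. Also $|w_a-w_b|=O(mc)$ by (11).

Let $\mathcal F\subseteq\mathcal Q$ have at least $2^ke^{-2\delta^2k}$ members, and let $\bar l$ be the average of their incidence vectors. Subadditivity of entropy and Pinsker's inequality give
$$\ln|\mathcal F|\le\sum_{ab\in U}\Big(\ln2-2\big(\bar l_a-\tfrac12\big)^2\Big).$$
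By the Cauchy–Schwarz inequality, $\sum_{ab\in U}|\bar l_a-\frac12|\le\delta k$. For a small enough constant $\delta>0$, (12) and (13) now give $F(\bar l)\ge\vartheta_v+\Omega(m^2c)\ge\vartheta_v+1$. So $\mathcal F$ is not prunable. Subfamilies of prunable families are prunable, and hence $\tau_v\ge e^{2\delta^2k}$. □

**Remark 2.** Camur et al. [2022] also add an objective bound $\sum_iz_i\le\sum_i\delta_ix_i$, where $\delta_v$ is at least the number of nodes at distance two from $v$. In the range of Proposition 3, this does not affect the lower bound. Every star centered at $v$ misses $\Omega(md)$ private nodes, so $\delta_v\ge\vartheta_v+1$. If a terminal set contains such a star and a point with $x_v=1$ of value at least $\vartheta_v+1$, then it contains a point with $x_v=1$ of value exactly $\vartheta_v+1$. That point satisfies the added bound.

### 6.2 Dense Neighborhoods

For large $c$, we use duality to show that a prunable family is concentrated on few nodes. Put
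$$L=\ln c,\qquad\theta=10^{-3},\qquad s=\lceil dc^{-\theta}\rceil,\qquad k_1=\lceil4L/p\rceil,\qquad\Lambda=\max\{L/(4p),\ nc^{-30}\}.$$
Either $p\le n^{-1/4}$ or $c\ge\sqrt n$, so $L^2/p=\Omega(\ln^2n)$.

**Lemma 5.** *Let $c>c_0$ and $p\le1/2$. For a fixed center, with probability $1-o(1/n)$, we have $0.9d\le|A|\le1.1d$ and the following.*

*(a) For every $S\subseteq A$ with $|S|\le L/(4p)$, each of $A\setminus S$ and $B$ contains at least $\frac d4e^{-2p|S|}$ nodes with no neighbor in $S$.*

*(b) $H$ has no independent set of size $k_1$.*

*(c) $\vartheta_v\le n-1-\Lambda$.*

*(d) For every $D\subseteq A$ of size $s$, fewer than $\Lambda/4$ nodes of $B$ have at most $sp/2$ neighbors in $D$.*

*Proof.* See Appendix C. □

**Proposition 4.** *If $c>c_0$ and $p\le1/2$, then $\tau_v\ge e^{\Omega(L^2/p)}$ with probability $1-o(1/n)$.*

*Proof.* Assume the conclusions of Lemma 5, and let $k=\lfloor\theta L/(20p)\rfloor$. For large $c_0$, we have $kp\ge8$ and $k+1\le\Lambda/2$. By (1),
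$$n-1-F(l)=l(A)+\max_{\omega\in[0,1]^B}\ \sum_{u\in B}\omega_u\big(1-l(T_u)\big).$$
Let $\mathcal F$ be a nonempty prunable family of independent $k$-sets. On its convex hull, the maximum exceeds $\Lambda-1-k\ge\Lambda/2$ by Lemma 5(c). The minimax theorem gives a single $\omega$ such that, with $Y=\omega(B)$,
$$Y-\sum_{j\in I}\omega(N(j)\cap B)>\Lambda/2\qquad\text{for all }I\in\mathcal F.$$
In particular, $Y>\Lambda/2$. Moreover, at least half of the nodes of each $I\in\mathcal F$ lie in
$$D=\{j\in A:\ \omega(N(j)\cap B)\le2Y/k\}.$$

Suppose that $D$ has a subset $D'$ of size $s$. Then $\sum_u\omega_u|T_u\cap D'|\le2Ys/k\le Ysp/4$. So the nodes with at most $sp/2$ neighbors in $D'$ carry weight at least $Y/2>\Lambda/4$. As $\omega\le1$, this contradicts Lemma 5(d). Hence $|D|<dc^{-\theta}$.

We now count ordered $k$-tuples. The members of $\mathcal F$ account for at most
$$2^k|D|^{k/2}|A|^{k/2}\le(3dc^{-\theta/2})^k$$
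of them. By Lemma 5(a), choosing the nodes one at a time, the independent $k$-sets of $H$ account for at least $(\frac d4c^{-\theta/10})^k$. For large $c_0$, it follows that
$$\tau_v\ge(c^{2\theta/5}/12)^k=e^{\Omega(L^2/p)}.\qquad\square$$

### 6.3 Proof of Theorem 2

By passing to subsequences, we may treat the two ranges of $c$ separately. We have $\Psi=\Theta(c^2/p)=\Theta(m)$ when $c\le c_0$, and $\Psi=\Theta(L^2/p)$ when $c>c_0$. The lower bound follows from Propositions 3 and 4, a union bound over the centers, and Lemma 1.

For the upper bound, first branch on the center. If $c\le c_0$, branch on the nonisolated nodes of $H$, of which there are at most $3m$. All $w_j\ge1$, so the isolated nodes can be raised to 1, and every nonempty terminal set has an integral optimum. The size is at most $n2^{3m}+1$.

If $c>c_0$, branch on all nodes of $A$, stopping as soon as (3d) is violated. By Lemma 5(b), $H$ has at most $(e|A|/k_1)^{k_1}\le c^{k_1}$ independent sets. The size is therefore $O(n^2c^{k_1})$. Both bounds are $e^{O(\Psi)}$. □

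## 7 Conclusion

We have shown that branch-and-Benders-cut for the SDC problem on $G(n,p)$ has a sharp threshold at $n^5p^9=\pi$. Below it, the edge constraints and $O(\ln n)$ branching variables per center suffice whp. Above it, and for $p\le1/2$, cuts and disjunctions in the center and leaf variables improve on simple enumeration by at most a constant factor in the exponent. The obstacle is the way the LP counts shared neighbors, and it remains when the set of stars is described exactly.

This directs the search for valid inequalities toward those that couple $z$ with $l$. It is open whether such inequalities, or any other method, give a polynomial-time exact algorithm beyond the threshold. It would also be interesting to describe the critical window, and to carry out a similar analysis for the Barabási–Albert and Watts–Strogatz models.

## Online Supplement

Throughout, we use the fact that, given $A$, the edges inside $A$ and the edges between $A$ and $B$ are present independently with probability $p$.

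### Appendix A: Proof of Lemma 3

Here $d=O(n^{4/9})$ and $c=O(n^{-1/9})$. By Chernoff's bound, a given degree exceeds $2d$ with probability at most $e^{-d/3}\le n^{-3}$.

(a) Given $A$ with $|A|\le2d$,
$$\mathbb P(w_j=0)=\big(1-p(1-p)^{|A|-1}\big)^{|B|}\le e^{-(1-o(1))d}\le n^{-9}.$$
Take a union bound over $v$ and $j$.

(b) The expected number of pairs consisting of a center and a 15-node tree in its neighborhood is $O(n\cdot d^{15}p^{14})=O(ndc^{14})=O(n^{-1/9})$. A cycle of length $h$ in a given neighborhood has at most $n^h$ positions and requires $2h$ edges, which gives a factor $c^h$. So the expected number of centers with four disjoint cycles of lengths between 3 and 14 in their neighborhood is $O(nc^{12})=o(1)$.

(c) If $m\ge\ln^2n$, then $d\ge n^{1/3}$. Chernoff's bound gives $|A|=(1+o(1))d$ and then $|E(H)|=(1+o(1))m$, with probability $1-o(1/n)$. If $m<\ln^2n$ and $|A|\le2d$, then $|E(H)|$ has mean at most $4\ln^2n$, so it is $O(\ln^2n)$ with probability $1-o(1/n)$.

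Every component with at least three nodes contains a path with two edges. The probability of $t$ node-disjoint such paths is at most
$$\frac{((2d)^3p^2)^t}{t!}=\frac{(16mc)^t}{t!}.$$
For $t=\lceil16e^2mc+2\ln n\rceil$, this is at most $e^{-t}\le n^{-2}$. A union bound over the centers finishes the proof. □

### Appendix B: Proof of Lemma 4

(a) We have $n^{1/3}\le d=O(\sqrt n)$. The statements about $|A|$, $|E(H)|$, the degrees and the $w_j$ follow from Chernoff's bound, using $(1-p)^{|A|}=(1+o(1))e^{-c}$.

Condition on $A$ and on $M=|E(H)|$. The edges of $H$ then form a uniformly random $M$-set of pairs. The expected number of isolated edges is
$$(1+o(1))Me^{-4M/|A|}=(1+o(1))e^{-2c}m.$$
Replacing one edge by another changes this number by at most 4. Expose the $M$ edges one at a time. Azuma's inequality bounds the probability of a deviation $t$ by $2e^{-t^2/(32M)}$, which is $o(1/n)$ for $t=m/\ln^{1/4}n$.

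For the remaining parts, condition on $A$ and $H$ as in (a). Since $\rho\ge1$, we have $m=\Omega(n^{1/3})$ and $mc=\Omega(n^{2/9})$. The set $A'$ of nonisolated nodes of $H$ has size at most $(2+o(1))m$.

(b) The count is binomial with mean at most $np\cdot|A'|p\le(2+o(1))mc$. Apply Chernoff's bound and a union bound over $j$.

(c) The $w_j$, together with the number of remaining nodes of $B$, are multinomial. They have the law of independent Poisson variables with the same means, conditioned on an event of probability $\Omega(n^{-1/2})$. It is therefore enough to prove failure probability $o(n^{-2})$ when the $w_j$ are independent Poisson$(\lambda)$ variables.

In that model, the variables $|w_a-w_b|/\sqrt{\pi\lambda}$ are independent and identically distributed over the isolated edges. By the central limit theorem, their law tends to the one with density $e^{-\pi t^2/4}$ on $t\ge0$. This law gives $[0,\eta]$ mass $\alpha$, and $\int_0^\eta te^{-\pi t^2/4}dt\le\eta^2/2$. After scaling, both quantities in (c) are sums of $m'$ bounded independent terms. By Hoeffding's inequality, a deviation of $m'^{3/4}$ has probability $e^{-\Omega(\sqrt{m'})}$.

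(d) For fixed $l$ and $l'$, the difference is a sum over $u\in B$ of independent terms in $[-1,1]$. A term vanishes unless $u$ is shared and has no neighbor that is isolated in $H$, in which case $u$ has two neighbors in $A'$. The variance is thus at most $n|A'|^2p^2=O(m^2c)$. By Bernstein's inequality, a deviation of $m^2c/(mc)^{1/4}$ has probability $e^{-\Omega(m\sqrt{mc})}$. There are only $9^{|A'|}=e^{O(m)}$ pairs $l,l'$, so a union bound applies. □

### Appendix C: Proof of Lemma 5

We use $1-p\ge e^{-2p}$ and the identities $\sqrt n=d/\sqrt c=\sqrt c/p$. By Chernoff's bound, $0.9d\le|A|\le1.1d$ with probability $1-e^{-\Omega(\sqrt n)}$. Condition on such an $A$. Then $|B|\ge n/3\ge d/2$.

(a) For large $c_0$, we have $|A\setminus S|\ge d/2$. Both counts are binomial with mean at least $\frac d2e^{-2p|S|}\ge\sqrt n/2$. Each falls below half its mean with probability at most $e^{-\sqrt n/16}$. With $t=L/(4p)$, the number of sets $S$ is at most
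$$(e|A|/t)^t\le c^t=e^{L^2/(4p)}\le e^{\sqrt n/32}.$$

(b) The expected number of independent $k_1$-sets is at most
$$\Big(\frac{e|A|}{k_1}\,e^{-p(k_1-1)/2}\Big)^{k_1}\le c^{-k_1}\le e^{-4L^2/p}=o(1/n).$$

(c) The quantity $n-1-\vartheta_v$ is the minimum, over independent sets $I$, of $|I|$ plus the number of nodes of $B$ with no neighbor in $I$. Either $|I|>L/(4p)$, or (a) gives at least $\sqrt n/4\ge L/(4p)$ such nodes. This proves the bound $L/(4p)$. It also proves the bound $nc^{-30}$ when $c\ge n^{1/30}$.

Suppose that $c<n^{1/30}$, so that $d\le n^{31/60}$ and $pL=o(1)$. For a fixed $k_1$-subset of $A$, the number of nodes of $B$ with no neighbor in it is binomial with mean at least $nc^{-4}/4\ge n^{5/6}$. By Chernoff's bound and a union bound over at most $2^{1.1d}$ subsets, this number is at least $nc^{-4}/8\ge nc^{-30}$ for all of them. By (b), every independent set lies in such a subset.

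(d) Let $b=\lceil\Lambda/4\rceil$. For fixed $D$, each $u\in B$ independently has at most $sp/2$ neighbors in $D$ with probability at most $e^{-sp/8}$. The failure probability is therefore at most $\binom{|A|}s\binom nbe^{-spb/8}$. We have $pb\ge L/16$, $n/b\le4c^{30}$ and $sp\ge c^{1-\theta}$. For large $c_0$, these give
$$\ln\binom{|A|}s\le2\theta sL\le\frac{spb}{30},\qquad\ln\binom nb\le31bL\le\frac{spb}{30}.$$
Hence the failure probability is at most $e^{-spb/20}\le e^{-s}\le e^{-\sqrt n}$. □

### Appendix D: Proof of Proposition 1

Whp, Lemma 4(a) holds at every center. Take an optimal center and an optimal independent set $I^*$ that is maximal. Consider the $2^{m'}$ stars that take one end of each isolated edge and agree with $I^*$ elsewhere.

Suppose a plain tree has size less than $2^{m'/2}$. Then one terminal set contains more than $2^{m'/2}$ of these stars. They disagree on more than $m'/2$ isolated edges, and the variables of those edges have not been fixed. Take one of these stars and set $l_a=l_b=2/3$ on each such edge. The resulting vector $l$, extended by (4), satisfies the branching constraints. It also satisfies the LP relaxation of [NIP], because both ends of each such edge have degree at least 2 in $G$.

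The vector $l-\mathbf 1_{I^*}$ has coordinate sum at least $m'/6$ and $\ell_1$-norm at most $2m'$. The slope of $F$ in coordinate $j$ always lies in $[w_j-1,|N(j)|]$. Since $c\to0$, it is $(1+o(1))d$. Hence
$$F(l)\ge\vartheta^*+\big(\tfrac16-o(1)\big)dm'\ge\vartheta^*+1,$$
and the tree does not solve the problem. Finally, $m'=(1+o(1))m$. □
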